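# An elementary convergence proof for frequency-driven market mechanisms in power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegink, Cherukuri, De Persis, van der Schaft and Cortés coupled a price-bidding process to the swing equations. They showed that the secure equilibria of the resulting projected system form a locally asymptotically stable set, and that each nearby trajectory converges to a point. We prove this theorem by elementary calculus. The setting is that of their proof: strongly convex costs, positive total load, a secure optimal dispatch, and positive inertia and damping. The key observation is that the amount by which a generator bids below its marginal cost at zero output never increases. Together with the usual energy estimate, this makes the bids converge, and the other limits are then read off from the equations. No invariance principle or complementarity reformulation is needed.

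## I. Introduction

A market that is cleared on the time scale of the grid frequency has to be analyzed together with the network. In the mechanism of Stegink et al. [1], generators revise their price bids continuously, while an independent system operator (ISO) revises the generation setpoints using the bids and the frequency. Two features complicate the analysis. Keeping generation nonnegative makes the vector field discontinuous. Moreover, an idle generator can have a whole interval of equilibrium bids, so approaching the equilibrium set does not by itself imply convergence. We show that the nonnegativity constraint also resolves the second difficulty, because inside such an interval a bid can only move upward.

*Literature review:* The theorem considered here is [1, Theorem V.3]. Its original proof converts the dynamics into a complementarity system by means of [2] and verifies the hypotheses of a nonsmooth invariance principle [3]. It then examines the largest invariant set without dissipation, treating producing and idle generators separately. A further argument turns convergence to a set into convergence to a point.

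In [4], the same authors obtain local exponential convergence from a Lyapunov function with three cross terms, for quadratic costs and without nonnegativity constraints. You et al. [5] treat a broad class of bidding rules under an observability condition, with linearized swing equations and no generation bounds. General results on projected convex-concave saddle flows [6], [7], [8] also proceed through an analysis of limit sets. We know of no earlier proof of the full theorem that avoids an invariance principle.

*Statement of contributions:* We prove the theorem by following a single trajectory and showing that its coordinates converge one after another. The energy estimate controls the frequency and the quantities that the generators wish to supply. It does not give a limit for a bid at which the desired supply is zero. A short monotonicity lemma (Lemma IV.1) provides that limit. With it, all the steps of the original proof listed above are replaced by one calculus fact, proved in the appendix. The argument also allows the augmentation gain $\rho$ to vanish.

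The energy function and its dissipation estimate come from [1], with the weights of [4]. The description and efficiency of the equilibria are also due to [1]. We reprove all of these. The calculus fact is a case of Barbalat's lemma, a standard substitute for invariance arguments [9, Lemma 8.2]. The closest precedent we know for Lemma IV.1 is in [10], where discrete-time bids that start above the marginal cost at zero output remain above it for small stepsizes.

*Notation:* Vector inequalities hold entrywise, $\mathbf 1$ is the all-ones vector, and $\|v\|_\tau^2=v^T\tau v$. We put $a_+=\max(a,0)$. The projection $[a]^+_b$ equals $a$ if $b>0$ and $a_+$ if $b=0$. Both operations act entrywise on vectors.

## II. Power network model

The network is a connected graph with $n$ buses, $m$ lines and incidence matrix $D$. Let $D_t$ be the incidence matrix of a tree on the same buses. It is injective, with range $\mathbf 1^\perp$. The phase angles $\delta$ are represented by $\varphi=D_t^T\delta$. The angle differences across the lines are then $L\varphi$, where $L=D^TD_t(D_t^TD_t)^{-1}$. This matrix is injective because $\ker D^T$ is spanned by $\mathbf 1$.

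Given line weights $\gamma_k>0$, let $U(\varphi)=-\sum_k\gamma_k\cos (L\varphi)_k$. The swing equations are
$$
\dot\varphi=D_t^T\omega,\qquad M\dot\omega=-D_t\nabla U(\varphi)-A\omega+P_g-P_d. \tag{1}
$$
Here $\omega$ is the frequency deviation, $P_g$ the generation and $P_d$ the constant load, with $\mathbf 1^TP_d>0$. The inertia and damping matrices $M,A$ are diagonal and positive definite, as the proof in [1] also requires (see Remark IV.6).

If $\mathbf 1^TP_g=\mathbf 1^TP_d$, every equilibrium of (1) has $\omega=0$. Indeed, the first equation makes $\omega$ a multiple of $\mathbf 1$, and summing the second gives $\mathbf 1^TA\omega=0$.

The set of *secure* angles,
$$
\Theta=\{\varphi : L\varphi\in(-\pi/2,\pi/2)^m\},
$$
is open, bounded and convex. Since $-\cos$ is strictly convex on $[-\pi/2,\pi/2]$, the function $U$ is strictly convex on the closure $\overline\Theta$. In particular, $D_t\nabla U$ is injective on $\overline\Theta$.

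## III. Problem description

### A. Costs and optimal dispatch

Generator $i$ has a twice continuously differentiable cost $C_i$ on $[0,\infty)$, with $C_i''\ge\mu>0$ and $c_i:=C_i'(0)\ge0$. The total cost is $C(P_g)=\sum_iC_i(P_{gi})$. At price $b_i$ the generator wishes to supply
$$
s_i(b_i):=\operatorname*{arg\,max}_{q\ge0}\{b_iq-C_i(q)\}
=\begin{cases}0,& b_i\le c_i,\\ (C_i')^{-1}(b_i),& b_i\ge c_i.\end{cases}
$$
The vector $s(b)$ is written $\nabla C^*(b)$ in [1]. Each $s_i$ is nondecreasing and $1/\mu$-Lipschitz, so
$$
(b-b')^T\big(s(b)-s(b')\big)\ge\mu\|s(b)-s(b')\|^2. \tag{2}
$$
Checking the two cases in the definition of $s_i$ also gives
$$
b=\nabla C(s(b))-(c-b)_+. \tag{3}
$$

The total supply $\sum_is_i(\lambda)$ is zero for $\lambda\le\min_ic_i$, and then increases continuously and strictly to infinity. Hence it equals $\mathbf 1^TP_d$ at exactly one price $\lambda^*>0$. Put $P_g^*=s(\mathbf 1\lambda^*)$. This vector is the unique minimizer of $C(P_g)-\lambda^*\mathbf 1^TP_g$ over $P_g\ge0$. It is therefore the cheapest dispatch that meets the total load.

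As in [1], we assume the *security constraint*: for $P_g=P_g^*$, system (1) has an equilibrium with angles $\varphi^*\in\Theta$. Thus
$$
D_t\nabla U(\varphi^*)=P_g^*-P_d. \tag{4}
$$

### B. The closed-loop system

With the imbalance $e=\mathbf 1^T(P_d-P_g)$, the bidding process of [1] reads
$$
\tau_b\dot b=[P_g-s(b)]^+_b, \tag{5a}
$$
$$
\tau_g\dot P_g=[\mathbf 1\lambda-b+\rho\mathbf 1e-\sigma^2\omega]^+_{P_g}, \tag{5b}
$$
$$
\tau_\lambda\dot\lambda=e. \tag{5c}
$$
The matrices $\tau_b,\tau_g$ are diagonal and positive definite, $\tau_\lambda,\sigma>0$, and $\rho\ge0$. The state $x=(\varphi,\omega,b,P_g,\lambda)$ lies in $K=\{x:b\ge0,\ P_g\ge0\}$, and neighborhoods are taken relative to $K$.

A *solution* is a locally absolutely continuous map $x:[0,\infty)\to K$ that satisfies (1) and (5) almost everywhere. Solutions exist from every point of $K$, as they do for any globally Lipschitz vector field projected on a convex polyhedron [11, Theorem 2.5]. Our argument applies to each solution individually. It uses neither uniqueness nor continuous dependence on the initial state.

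A set is *stable* if, for every $\varepsilon>0$, all solutions starting close enough to it remain within distance $\varepsilon$ of it. It is *locally asymptotically stable* if, in addition, all solutions starting close enough approach it. The set of interest is
$$
\mathcal X=\{\bar x\in K:\ \bar x\text{ is an equilibrium of (1), (5) and }\bar\varphi\in\Theta\}.
$$

## IV. Stability of the interconnected system

### A. Monotonicity of the bids

We call the term $(c_i-b_i)_+$ in (3) the *discount* of generator $i$.

**Lemma IV.1** *(Discounts never increase):* The projection in (5a) is inactive on $K$. Along every solution, each discount is nonincreasing. Consequently, $b(t)$ converges whenever $s(b(t))$ does.

*Proof.* If $b_i\le c_i$, then $P_{gi}-s_i(b_i)=P_{gi}\ge0$. This includes the case $b_i=0$, which proves the first claim. It also gives
$$
\tau_{bi}\frac{d}{dt}(c_i-b_i)_+^2=-2(c_i-b_i)_+P_{gi}\le0.
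$$
So $(c-b)_+$ is nonincreasing and has a limit. The last claim follows from (3). ∎

### B. Equilibrium analysis

**Proposition IV.2** *(Secure equilibria):* The set $\mathcal X$ is nonempty and compact. It consists of the points $(\varphi^*,0,\bar b,P_g^*,\lambda^*)$ with
$$
\bar b\ge\mathbf 1\lambda^*,\qquad s(\bar b)=P_g^*. \tag{6}
$$
Moreover, $\bar b_i=\lambda^*$ whenever $P_{gi}^*>0$.

*Proof.* An equilibrium has $e=0$, and hence $\bar\omega=0$. The remaining equilibrium conditions are
$$
D_t\nabla U(\bar\varphi)=\bar P_g-P_d,\qquad \bar P_g=s(\bar b),\qquad \bar b_i\ge\bar\lambda\ \text{ with equality if }\bar P_{gi}>0.
$$
If $\bar P_{gi}=0$, then $0\le s_i(\bar\lambda)\le s_i(\bar b_i)=0$. Thus $\bar P_{gi}=s_i(\bar\lambda)$ for every $i$, and $e=0$ forces $\bar\lambda=\lambda^*$ and $\bar P_g=P_g^*$. If $\bar\varphi\in\Theta$, then (4) gives $\bar\varphi=\varphi^*$.

Conversely, (6) implies $\bar b_i=C_i'(P_{gi}^*)=\lambda^*$ whenever $P_{gi}^*>0$, so all the conditions hold. Finally, the set defined by (6) is closed, contains $\mathbf 1\lambda^*$, and is bounded above by $\nabla C(P_g^*)$ because of (3). ∎

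*Remark IV.3 (Efficiency).* The convergence proof does not use the market game, but we verify that these equilibria are efficient in the sense of [1]. In that game the ISO picks a feasible dispatch minimizing $b^TP_g$, and generator $i$ earns $b_iP_{gi}-C_i(P_{gi})$. Assume, as in [1], that $P_g^*$ has at least two positive entries.

Every feasible dispatch satisfies $\bar b^TP_g\ge\lambda^*\mathbf 1^TP_d=\bar b^TP_g^*$, so the ISO may pick $P_g^*$. A generator that lowers its bid and is assigned $q$ earns at most $\bar b_iq-C_i(q)$. One that raises its bid is undercut by a competitor bidding $\lambda^*$, so it is assigned $q=0$ and the same bound holds. The bound is largest at $q=s_i(\bar b_i)=P_{gi}^*$. Hence $\bar b$ is an efficient Nash equilibrium. •

### C. Convergence analysis

**Theorem IV.4** *(Convergence to a secure equilibrium [1]):* Under the assumptions of Sections II and III, the set $\mathcal X$ is locally asymptotically stable for (1), (5). Each of its points is stable, and every solution starting sufficiently near $\mathcal X$ converges to a point of $\mathcal X$.

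*Proof.* Fix $\bar x\in\mathcal X$, and write $\tilde b=b-\bar b$, $\tilde P=P_g-P_g^*$ and $\tilde\lambda=\lambda-\lambda^*$. Then $e=-\mathbf 1^T\tilde P$. Define
$$
H(\varphi)=U(\varphi)-U(\varphi^*)-(\varphi-\varphi^*)^T\nabla U(\varphi^*),
$$
$$
V(x)=\sigma^2\Big(H(\varphi)+\tfrac12\|\omega\|_M^2\Big)+\tfrac12\|\tilde b\|_{\tau_b}^2+\tfrac12\|\tilde P\|_{\tau_g}^2+\tfrac12\tau_\lambda\tilde\lambda^2.
$$

**Energy estimate:** The projection in (5b) can only raise the $i$-th entry. It does so only when $P_{gi}=0$, and then $\tilde P_i\le0$. Using this, (4) and Lemma IV.1, we have almost everywhere
$$
\begin{aligned}
\tfrac{d}{dt}\big(H+\tfrac12\|\omega\|_M^2\big)&=\omega^T\tilde P-\omega^TA\omega,\\
\tfrac{d}{dt}\tfrac12\|\tilde b\|_{\tau_b}^2&=\tilde b^T\tilde P-\tilde b^T\big(s(b)-s(\bar b)\big),\\
\tfrac{d}{dt}\tfrac12\|\tilde P\|_{\tau_g}^2&\le\tilde P^T(\mathbf 1\tilde\lambda-\tilde b-\sigma^2\omega)-\rho e^2-\tilde P^T(\bar b-\mathbf 1\lambda^*),\\
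\tfrac{d}{dt}\tfrac12\tau_\lambda\tilde\lambda^2&=-\tilde\lambda\mathbf 1^T\tilde P.
\end{aligned}
$$
By Proposition IV.2, $\tilde P^T(\bar b-\mathbf 1\lambda^*)=P_g^T(\bar b-\mathbf 1\lambda^*)\ge0$. The cross terms cancel in $\dot V$, so (2) yields
$$
\dot V\le-W,\qquad W:=\sigma^2\omega^TA\omega+\mu\|s(b)-P_g^*\|^2. \tag{7}
$$

**Stability:** By strict convexity, $H>0$ on $\overline\Theta\setminus\{\varphi^*\}$. For $0<r\le\sigma^2\min_{\partial\Theta}H$, the set
$$
\Omega_r=\{x\in K:\varphi\in\Theta,\ V(x)<r\}
$$
is a bounded open neighborhood of $\bar x$. It is forward invariant, since $V$ does not increase and $V\ge r$ wherever $\varphi\in\partial\Theta$. On the compact closure of $\Omega_r$, the function $V$ vanishes only at $\bar x$, so these sets shrink to $\bar x$ as $r\to0$. Thus each point of $\mathcal X$ is stable, and by compactness so is $\mathcal X$. It remains to show that every solution starting in $\Omega_r$ converges to a point of $\mathcal X$.

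**Frequencies and bids:** Such a solution is bounded, and hence so is $\dot x$. Every locally Lipschitz function of $x(t)$ is therefore Lipschitz in $t$. This applies to $W$ and to all the unprojected right-hand sides in (1) and (5). We may thus use Lemma A.1, which says that if a function converges and its derivative is Lipschitz, then the derivative tends to zero.

By (7), the integral $\int_0^tW$ is bounded and nondecreasing, so $W\to0$. That is, $\omega\to0$ and $s(b)\to P_g^*$. By Lemma IV.1, $b$ has a limit $b^\infty$, and $s(b^\infty)=P_g^*$.

**Remaining variables:** We apply Lemma A.1 to three of the equations in turn.

1. Since $b$ converges, $\tau_b\dot b=P_g-s(b)\to0$. Hence $P_g\to P_g^*$ and $e\to0$.
2. Since $\omega$ converges, $M\dot\omega\to0$. By (1) and (4), $D_t\nabla U(\varphi)\to D_t\nabla U(\varphi^*)$. As $D_t\nabla U$ is continuous and injective on the compact set $\overline\Theta$, we get $\varphi\to\varphi^*$.
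3. Choose $k$ with $P_{gk}^*>0$. Eventually $P_{gk}>0$, so the $k$-th equation of (5b) is unprojected. Since $P_{gk}$ converges, $\lambda-b_k+\rho e-\sigma^2\omega_k\to0$. Hence $\lambda\to b_k^\infty=C_k'(P_{gk}^*)=\lambda^*$.

Finally,
$$
\tau_g\dot P_g\ \ge\ \mathbf 1\lambda-b+\rho\mathbf 1e-\sigma^2\omega\ \longrightarrow\ \mathbf 1\lambda^*-b^\infty.
$$
Because $P_g$ is bounded, no entry of this limit can be positive. So $b^\infty$ satisfies (6), and $x(t)\to(\varphi^*,0,b^\infty,P_g^*,\lambda^*)\in\mathcal X$. ∎

*Remark IV.5 (Limiting bid of an idle generator).* If $P_{gi}^*=0$, then (3) and Lemma IV.1 give $\min\{b_i(0),c_i\}\le b_i^\infty\le c_i$ for the solutions above. An idle generator that starts at or above $c_i$ therefore ends exactly at $c_i$. This is the steady-state bid reported for idle generators in the simulations of [1]. •

*Remark IV.6 (Inertia and damping).* The parameter table of [1] lists $M$ and $A$ as nonnegative, but the proof there inverts $M$ and infers $\omega=0$ from $\omega^TA\omega=0$.

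Zero inertia causes no difficulty for our proof. If $M_i=0$ and $A_i>0$, the $i$-th swing equation expresses $\omega_i$ as a Lipschitz function of $(\varphi,P_g)$. One removes $\omega_i$ from the state, and the argument is otherwise unchanged.

With merely nonnegative damping the theorem is false. Take a star with center 1 and leaves 2, 3, 4, with $\gamma_k=1$, $M=I$, $A=\operatorname{diag}(1,1,0,0)$ and $P_d=(1,1,0,0)$. Let $C_i(q)=q^2/2+c_iq$ with $c=(0,0,3,3)$. If $\theta$ is a small nonconstant periodic solution of $\ddot\theta=-\sin\theta$, with $\sigma^2|\dot\theta|\le1$, then
$$
\delta=(0,0,\theta,-\theta),\quad \omega=\dot\delta,\quad b=(1,1,2,2),\quad P_g=P_d,\quad\lambda=1
$$
solves (1) and (5). These solutions start arbitrarily close to $\mathcal X$, yet $\omega$ does not tend to zero. •

## V. Conclusions

For a network with damping at every bus, the convergence theorem of [1] follows from the energy estimate, the monotonicity of the discounts and one calculus lemma. The energy estimate makes the desired supplies converge, and monotonicity passes this convergence on to the bids. The dispatch, the angles and the price then follow from one equation each. Lemma IV.1 uses only the bid update and $P_g\ge0$, so it remains valid for other network models and for other ISO rules that keep generation nonnegative.

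## Appendix

**Lemma A.1** *(Barbalat's lemma, Lipschitz case):* Let $f:[t_0,\infty)\to\mathbb R$ be locally absolutely continuous, with $\dot f=g$ almost everywhere for an $\ell$-Lipschitz function $g$. If $f(t)$ has a finite limit as $t\to\infty$, then $g(t)\to0$.

*Proof.* For every $h>0$ we have $|f(t+h)-f(t)-hg(t)|\le\ell h^2/2$. Hence $\limsup_{t\to\infty}|g(t)|\le\ell h/2$, and $h$ is arbitrary. ∎

## References

[1] T. Stegink, A. Cherukuri, C. De Persis, A. van der Schaft, and J. Cortés, "Frequency-driven market mechanisms for optimal dispatch in power networks," arXiv:1801.00137, 2018.

[2] B. Brogliato, A. Daniilidis, C. Lemaréchal, and V. Acary, "On the equivalence between complementarity systems, projected systems and differential inclusions," *Systems & Control Letters*, vol. 55, no. 1, pp. 45–51, 2006.

[3] B. Brogliato and D. Goeleven, "The Krakovskii-LaSalle invariance principle for a class of unilateral dynamical systems," *Mathematics of Control, Signals and Systems*, vol. 17, no. 1, pp. 57–76, 2005.

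[4] T. Stegink, A. Cherukuri, C. De Persis, A. van der Schaft, and J. Cortés, "Hybrid interconnection of iterative bidding and power network dynamics for frequency regulation and optimal dispatch," arXiv:1803.04216, 2018.

[5] P. You, Y. Jiang, E. Yeung, D. F. Gayme, and E. Mallada, "On the stability, economic efficiency and incentive compatibility of electricity market dynamics," arXiv:2112.05811, 2021.

[6] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, vol. 87, pp. 10–15, 2016.

[7] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Systems & Control Letters*, vol. 108, pp. 16–22, 2017.

[8] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496, 2020.

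[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] A. Cherukuri and J. Cortés, "Iterative bidding in electricity markets: rationality and robustness," arXiv:1702.06505, 2017.

[11] A. Nagurney and D. Zhang, *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.
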